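# Optimal Intersections of Low-Rank Matroids in $n^{1+o(1)}\sqrt{r\log 2W}$ Independence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two matroids on $n$ elements are given by independence oracles. Their largest intersection has $r$ elements, and the weights are integers of absolute value at most $W$. We give an always correct randomized algorithm that finds a maximum weight intersection, or a weightiest intersection of a prescribed size, with an expected number of
$$n^{o(1)}\left(n\sqrt{r\log 2W}+r^3\log 2W\right)$$
queries. For $r\le n^{1/3}$ the second term can be omitted, whatever $W$ is.

**Keywords:** intersection algorithms, weighted matroids, independence queries, shortest paths.

## 1. Introduction

Krogdahl [1] proved by purely combinatorial means that Lawler's algorithm finds optimal intersections, and characterized these by the paths and cycles of a border graph. Such algorithms can be implemented with $O(nr^2)$ independence queries [2, 3]. The best bound known to us with a logarithmic dependence on $W$ is $\widetilde O(nr\log W)$, due to Ene and Nguyen [4]. Tu [5] obtained $\widetilde O(nr^{3/4}\log W)$ with the stronger rank oracle. Without weights, the known bounds are $\widetilde O(nr^{3/4})$ independence queries [6] and $\widetilde O(n\sqrt r)$ rank queries [7].

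Our main result, Theorem 11, is the bound of the abstract. Let $r=n^c$ with $c>0$ fixed. For $c\le 1/3$ the bound improves all the independence-query bounds above polynomially, as well as Tu's bound, and it depends only on the square root of the length of the weights. For polynomially bounded weights it is $n^{1+o(1)}\sqrt r$ up to $c=2/5$. We do not obtain this for larger ranks. For $r$ close to $n$ we prove only $n^{1+o(1)}r$ (Theorem 8).

The algorithm solves the problem on a small sample and marks the elements that violate the resulting certificate. Suppose that $j$ of these belong to a fixed optimal intersection. If $j$ is large, the next sample can be made much better. If $j$ is small, a single cycle in the border graph closes a fraction $\Omega(1/j)$ of the remaining gap in weight. Sections 3 to 7 show how to find such a cycle with almost linearly many queries.

Several ingredients are borrowed. The reweighted sampling is Clarkson's [8], and has been used for approximate matroid intersection in [9, 10]. Weight splitting is Frank's [2], and binary search in circuits comes from [7, 11]. Improvement along cycles of good ratio is a classical device; see [12]. Overlapping balls are used in [13, 14]. Section 5 adapts the DAG projections of Haeupler, Jiang and Saranurak [15]. Section 7 adapts the method of Bernstein, Nanongkai and Wulff-Nilsen [16], in the padded form of Li [13].

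Logarithms are binary. We put $L=\lceil\log n\rceil+3$ and write $\Phi$ for any quantity of size $2^{O(\sqrt{L\log L})}=n^{o(1)}$.

## 2. Some Properties of the Border Graph

Let $M_R$ and $M_B$ be the red and the blue matroid on $E$, with loops deleted. An *intersection* is a set independent in both. It is *$k$-maximal* if it is weightiest among the intersections of size $k$. Spans and fundamental circuits are written $sp(I)$ and $C(x,I)$.

We direct the *border graph* of an intersection $I$ as follows. For $y\in I$ and $x\notin I$ there is

- a red arc $y\to x$ if $x\in sp_R(I)$ and $y\in C_R(x,I)$;
- a blue arc $x\to y$ if $x\in sp_B(I)$ and $y\in C_B(x,I)$.

Elements outside $sp_R(I)$ are *sources*, and elements outside $sp_B(I)$ are *sinks*. A *W-path* is a path from a source to a sink. The weight of a path or cycle $P$ is $w(P-I)-w(P\cap I)$. Paths and cycles are always simple.

We use three results from [1, Theorems 4, 6, 8 and 15].

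**(A)** If $I,J$ are bases of a matroid, there is a bijection $\pi:J-I\to I-J$ with $\pi(x)\in C(x,I)$ for all $x$.

**(B)** If $I$ is $k$-maximal and a larger intersection exists, there is a W-path. If $P$ is a weightiest W-path, with as few arcs as possible, then $I\triangle P$ is an intersection.

**(C)** A common base is weightiest among the common bases if and only if its border graph has no cycle of positive weight.

Applying (A) to a truncation gives the usual exchange criterion. An independent set $I$ maximizes a function $a$ among the independent sets of its size if and only if $a(x)\le a(y)$ whenever $I-y+x$ is independent, where $y\in I$ and $x\notin I$.

A *splitting* of $w$ is a pair $(a,b)$ with $a+b=w$. It gives the red arc $y\to x$ the length $a(y)-a(x)$, and the blue arc $x\to y$ the length $b(y)-b(x)$. The length of a cycle is then minus its weight. Passing to $(a+\varphi,b-\varphi)$ adds $\varphi(u)-\varphi(v)$ to the length of each arc $u\to v$.

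## 3. Searches and Scans

Let $G$ be an unknown loopless digraph on at most $n$ known nodes. A *search* takes an ordered list $A$ and a set $Y$ of nodes. For each $v\in Y$ it returns the first $u\in A$ with an arc $u\to v$, if there is one. Searches in the reversed graph are also allowed. The *cost* of a search is $|A|+|Y|$, and all other computation has no cost.

**Theorem 1.** *After $O(n)$ initial queries, a search in a border graph can be made with $O(L)$ independence queries per unit of cost.*

*Proof.* First determine the sources and the sinks. For $x\in sp(I)-I$ and $U\subseteq I$, the circuit $C(x,I)$ meets $U$ exactly when $(I-U)+x$ is independent. Binary search therefore finds the first element of an ordered $U$ in this circuit. This answers the search for each node of $Y-I$.

For $Y\cap I$, go through the non-sinks $x\in A-I$ in order. As long as $C_B(x,I)$ contains an unanswered node of $Y\cap I$, find one and give it the answer $x$. Each $x$ causes one unsuccessful test, and each node is answered at most once. The reversed graph is treated with the colors exchanged. ∎

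Lengths will have the form
$$\ell(u,v)=\max\{\alpha(u)+\beta(v),\,c\}+c',$$
with known $\alpha,\beta,c,c'$. They are *plain* if $c=-\infty$. The lengths given by a splitting are plain. Note that $\ell(u,v)$ is known for every pair; only the presence of the arc is unknown.

Given labels $f:X\to\mathbb R\cup\{\infty\}$, a *scan* of $X$ finds for every $v\in X$ an arc $u\to v$ of $G[X]$ minimizing $f(u)+\ell(u,v)$, if there is one. It lowers $f(v)$ to this value if that is an improvement.

**Theorem 2.** *A scan of $X$, in either direction, costs $O(L|X|)$.*

*Proof.* Sort $X$ by $\alpha$. For each $v$, the nodes $u$ with $\alpha(u)+\beta(v)\le c$ form an initial segment. On this segment we must minimize $f(u)$, and on its complement $f(u)+\alpha(u)$. Divide both into $O(L)$ dyadic blocks. For each block and each of the two orders, make one search for all the $v$ that need it. Every node takes part in $O(L)$ searches. ∎

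## 4. Splitting a Graph

In Sections 4 to 6 all arcs have nonnegative length. For labels $f$ on $X$ put
$$d_f(v)=\min_u\,\bigl(f(u)+\operatorname{dist}(u,v)\bigr),$$
with distances taken in $G[X]$. Fix
$$\eta=\frac1{20L},\qquad h=160L^2,\qquad \kappa=(L+1)(h+1)+2,$$
and let $0<\theta\le 1/20$.

A pair $(P,Q)$ with $P\cup Q=Y$ is *balanced* if $P-Q$ and $Q-P$ each have at least $\theta|Y|$ nodes, and
$$|P\cap Q|\le\eta\min\{|P-Q|,|Q-P|\}.$$
It is a *$\Delta$-split* if every path in $G[Y]$ of length at most $\Delta$ consists of a segment in $P$ followed by a segment in $Q$. Segments may be empty.

**Theorem 3.** *Let $A_0\subseteq\dots\subseteq A_{h/2}\subseteq Y$, where $A_0$ and $Y-A_{h/2}$ each have at least $\theta|Y|>0$ nodes. Then $(Y-A_i,A_{i+1})$ is balanced for some $i$.*

*Proof.* The ratios $|A_i|/|Y-A_i|$ lie between $1/n$ and $n$, and $(1+\eta)^{h/2}\ge n^2$. So at some step the ratio grows by a factor of at most $1+\eta$. This growth is the product of $|A_{i+1}|/|A_i|$ and $|Y-A_i|/|Y-A_{i+1}|$. Both factors are at least 1, so both are at most $1+\eta$. ∎

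A *$\Delta$-probe* for $X$ is a procedure that takes labels $f\ge0$ and returns $g\ge d_f$ such that
$$g(v)\le d_f(v)+\Delta\quad\text{whenever }d_f(v)\le\kappa\Delta.$$
It must also work in the reversed graph. To probe from a set means to give it the label 0 and all other nodes the label $\infty$.

**Theorem 4.** *Let $Y\subseteq X$ and $m=|Y|\ge2$. With an expected number of $O(L/\theta)$ uses of a $\Delta$-probe for $X$, we can find one of the following:*

- *a balanced $\Delta$-split of $Y$;*
- *a **cluster** $C\subseteq Y$ with $|Y-C|\le8\theta m$, and a **center** $c\in Y$ whose distances in $G[X]$ to and from each node of $C$ are at most $\kappa\Delta$.*

*Proof.* Put $R=(\kappa-2)\Delta$. Draw $s=\lceil12L/\theta\rceil$ independent uniform samples from $Y$, and probe from each in both directions. Call $v\in Y$ *out-marked* if the estimated distance from $v$ exceeds $R+\Delta$ for at least $2\theta s$ samples. Define *in-marked* symmetrically.

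By Chernoff's bound, with probability at least $1/2$ the following statements and their reversed versions hold for all $v\in Y$.

1. If fewer than $\theta m$ nodes of $Y$ are farther than $R$ from $v$, then $v$ is not out-marked.
2. If more than $4\theta m$ nodes of $Y$ are farther than $R+\Delta$ from $v$, then $v$ is out-marked.

Suppose that some $c$ has neither mark. Probe from $c$ in both directions, and let $C$ consist of the nodes of $Y$ with both estimates at most $\kappa\Delta$. If statement 2 holds, then $|Y-C|\le8\theta m$. We check this inequality, and start again if it fails.

Otherwise at least half of $Y$ carries the same mark, by symmetry the out-mark. Let $S_0$ be the set of out-marked nodes, and put $\rho_i=\Delta+i(h+1)\Delta$. We maintain $S_i\subseteq S_0$ such that the probe $g_i$ from $S_i$ is at most $\rho_i$ on at least $\theta m$ nodes of $Y$. This holds for $i=0$. The sets will be halved, so $i\le L$ and $\rho_i+h\Delta\le R$.

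If $g_i>\rho_i+h\Delta$ on at least $\theta m$ nodes of $Y$, apply Theorem 3 to
$$A_t=\{v\in Y:g_i(v)\le\rho_i+2t\Delta\}.$$
A node of $Y$ within distance $\Delta$ from $A_t$ belongs to $A_{t+1}$. Cutting a path just before its first node in $A_t$ shows that the pair obtained is a $\Delta$-split.

If not, fewer than $\theta m$ nodes of $Y$ are farther than $\rho_i+h\Delta$ from $S_i$. When $|S_i|=1$ this contradicts statement 1, and we start again. When $|S_i|>1$, divide $S_i$ into nearly equal halves and probe from both. One half has at least $(1-\theta)m/2\ge\theta m$ nodes of $Y$ within distance $\rho_i+h\Delta$, so it can serve as $S_{i+1}$.

Each attempt uses $O(L/\theta)$ probes and succeeds with probability at least $1/2$. Whatever it returns is correct. ∎

## 5. Approximate Distances

We use matrices indexed by $X$, with the product $(pq)(u,v)=\min_x(p(u,x)+q(x,v))$. To *apply* a matrix is to multiply a vector by it, from either side. A matrix on a subset of $X$ is extended by 0 on the diagonal and $\infty$ elsewhere. Let $U$ have 0 on the diagonal, $\ell$ on the arcs, and $\infty$ elsewhere. Applying $U$ is a scan.

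**Theorem 5.** *For any $X$ and $\Delta>0$, a $\Delta$-probe can be built at expected cost $\Phi|X|$. Each use of it costs at most $\Phi|X|$.*

*Proof.* Add $\delta=\Delta/(2n)$ to every length. Put
$$J=\lceil\log(4n\kappa)\rceil,\qquad \varepsilon=\frac1{8\kappa LJ},\qquad \sigma=2^{\lceil\sqrt{L\log L}\rceil}.$$
Then $(1+\varepsilon)^{LJ}\le1+1/(4\kappa)$. We prove the following for the new lengths, by induction on $t\le L$.

*If $|X|\le\sigma^t$, we can build a matrix $p\ge\operatorname{dist}$ such that $p\le(1+\varepsilon)^{tJ}\operatorname{dist}$ on all pairs at distance less than $2^J\delta$.*

Such a matrix is a $\Delta$-probe for the old lengths. Indeed, a path of length at most $\kappa\Delta$ has gained at most $\Delta/2$, its new length is below $2^J\delta$, and the multiplicative error adds at most another $\Delta/2$.

The case $t=0$ is trivial. For $t>0$ put $\beta_j=(1+\varepsilon)^{(t-1)J+j}$. We build matrices $p_0,\dots,p_J\ge\operatorname{dist}$, where $p_j\le\beta_j\operatorname{dist}$ for distances below $2^j\delta$. For $p_0$ take 0 on the diagonal and $\infty$ elsewhere.

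Suppose that $p_{j-1}$ is built. A path shorter than $2^{j+1}\delta$ can be cut greedily into at most four segments shorter than $2^{j-1}\delta$, joined by single arcs. Thus $p'=(p_{j-1}U)^4$ is accurate within the factor $\beta_{j-1}$ for distances below $2^{j+1}\delta$. In particular it is a $\Delta_j$-probe, where $\kappa\Delta_j=\varepsilon2^{j-2}\delta$.

Start with the list $(X)$. While it has a member $Y$ with more than $\max\{1,|X|/\sigma\}$ nodes, apply Theorem 4 to $Y$ with $\theta=1/20$ and this probe. For a split, replace $Y$ by $P,Q$ in this order. For a cluster, replace $Y$ by $Y-C$ and record the center.

Each new member is smaller than its parent by a factor of at most $19/20$, so the process has depth at most $20L$. Each generation raises the total size by a factor of at most $1+\eta$. Hence there are $O(\sigma L)$ steps, and the final list $Y_1,\dots,Y_s$ has total size at most $3|X|$. A path of length at most $\Delta_j$ that avoids all the clusters consists of segments in $Y_1,\dots,Y_s$, in this order.

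Build matrices $q_i$ for the sets $Y_i$ by induction. Compute and store the row and the column of $p'$ at every center. With $z=4\kappa/\varepsilon$, define
$$q=q_1Uq_2U\cdots q_sU,\qquad e(u,v)=\min_{c\text{ center}}\bigl(p'(u,c)+p'(c,v)\bigr),$$
$$p_j=\min\{p_{j-1},\,e,\,q^z\}.$$
All these matrices are at least $\operatorname{dist}$.

Consider a shortest path from $u$ to $v$ of length $D$, where $2^{j-1}\delta\le D<2^j\delta$. If it meets a cluster with center $c$, then
$$\operatorname{dist}(u,c)+\operatorname{dist}(c,v)\le D+2\kappa\Delta_j\le(1+\varepsilon)D,$$
so $e(u,v)\le\beta_jD$. If it meets no cluster, cut it into at most $z=2^j\delta/\Delta_j$ segments of length at most $\Delta_j$, joined by single arcs. This gives $q^z(u,v)\le\beta_0D$. Thus $p_j$ is as required.

Let $E_t$ bound the cost per node of applying the final matrix, and let $C_t$ bound the expected cost per node of building it. The stored matrix $e$ is applied at no cost. Hence
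$$E_t\le Jz\bigl(3E_{t-1}+O(\sigma L^2)\bigr),\qquad C_t\le J\bigl(3C_{t-1}+O(\sigma L^2)(E_t+L)\bigr).$$
As $J$ and $z$ are polynomial in $L$, both quantities are at most $\sigma^2L^{O(t)}$. Take $t=\lceil L/\log\sigma\rceil$. ∎

## 6. Exact Distances

From now on put
$$H=\lceil\log(2\kappa n)\rceil+1,\qquad N=2H+8,\qquad \gamma=\sqrt{(\log L)/L}.$$
Let $\theta$ be the largest power of $1/2$ with $\theta^\gamma\le\gamma/(8N^3)$. Then $1/\theta$ and $n^\gamma$ are both of size $\Phi$.

A balanced pair on $m$ nodes satisfies
$$|P|^{1+\gamma}+|Q|^{1+\gamma}\le(1-\gamma\theta/4)\,m^{1+\gamma}.\tag{1}$$
To see this, let $xm$ be the smaller of $|P-Q|$ and $|Q-P|$, so that $\theta\le x\le1/2$. The left side divided by $m^{1+\gamma}$ is at most
$$(1-x)(1-\gamma x)+(1+\eta)x\le1-(\gamma/2-\eta)x,$$
and $\eta\le\gamma/4$.

**Theorem 6.** *For nonnegative real lengths and any labels $f$, we can compute $d_f$ on $X$ at expected cost $\Phi|X|$. We also obtain paths that attain these values with the fewest arcs.*

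*Proof.* Add a positive infinitesimal to every length; that is, compute with lexicographically ordered pairs. Our procedures only add lengths, compare them and multiply them by rationals, so their proofs remain valid. All arcs are now positive. Once $d=d_f$ is known, one more scan gives the predecessors on the required paths.

Let $m=|X|\ge2$. Call a path *optimal* if the initial label of its first node plus its length equals the finite value $d$ at its last node. Initial segments of optimal paths are optimal, and $d$ increases along them.

To *visit* $Y\subseteq X$ is to replace the current labels on $Y$ by the distances they induce in $G[Y]$, computed recursively, and then to scan $X$. Labels never fall below $d$. Suppose that a segment of an optimal path lies in $Y$ and its first node has the correct label. After the visit, all its nodes and the next node of the path are correct. The first node of an optimal path is correct from the start.

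*Finding the scale.* Let $\tau_1<\dots<\tau_M$ be the positive values of $\ell$ on pairs from $X$. Test $i$ applies Theorems 5 and 4 to $X$ with $\Delta=n\tau_i$. If it gives a split, that split serves every path whose arcs have length at most $\tau_i$. The outcome of test 0 is defined to be a partition into nearly equal halves, which serves the paths without arcs.

If test $M$ gives a split, visit its two sets and stop. Otherwise binary search gives an index $i$ with a split $(P,Q)$ at $i$ and a cluster $C$ at $i+1$. Put $\tau=\tau_{i+1}$. The split serves all paths shorter than $\tau$, and distances between nodes of $C$ are at most $D=2\kappa n\tau$.

Visit $Z=X-C$, and let $\omega$ be the least label on $C$. On any optimal path the first node in $C$ is now correct, so $\omega=\min_C d$. If $\omega=\infty$, we are done. Otherwise
$$\omega\le d(v)\le\omega+D\qquad\text{for all }v\notin Z.\tag{2}$$

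*Narrowing the interval.* While $D\ge\tau$ we perform the following round, which preserves (2).

Visit $Z$. All nodes with $d<\omega$ are now correct, and so is the first node with $d\ge\omega$ on any optimal path. If $f$ denotes the current labels, the labels $\max\{f-\omega,0\}$ therefore induce exactly the distances $d^+=\max\{d-\omega,0\}$. Probe these labels with $\Delta=2D/\kappa$, obtaining $g$.

Let $\rho$ be the $\lceil\theta m\rceil$-th smallest value of $g$. We shall have $|Z|\le N\theta m\le(1-\theta)m$, so $\rho\le D+\Delta$. Also $(h+1)\Delta\le D/2$. Thus $\rho+h\Delta\le\kappa\Delta$ lies within the range of the probe.

Suppose that $g>\rho+h\Delta$ on at least $\theta m$ nodes. Apply Theorem 3 to the sets $A_t=\{g\le\rho+2t\Delta\}$. If $v\in A_t$ and $u$ precedes $v$ on an optimal path, then
$$g(u)\le d^+(u)+\Delta\le g(v)+\Delta,$$
so $u\in A_{t+1}$. Every optimal path thus consists of a segment in $A_{t+1}$ followed by one in $X-A_t$. Visit the two sets of the balanced pair in this order, and stop.

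Otherwise add to $Z$ the fewer than $2\theta m$ nodes with $g<\rho$ or $g>\rho+h\Delta$. The other nodes outside $Z$ satisfy $\rho-\Delta\le d-\omega\le\rho+h\Delta$. So (2) holds with $\omega+\rho-\Delta$ in place of $\omega$ and $D/2$ in place of $D$.

There are at most $H$ rounds, which justifies the bound on $|Z|$. If we reach $D<\tau$, every optimal path consists of a segment in $Z$, a segment shorter than $\tau$, and another segment in $Z$. Visit $Z,P,Q,Z$ and stop.

*The cost.* The recursive calls are made on one balanced pair and on at most $N$ sets of size at most $N\theta m$. We have $N(N\theta)^{1+\gamma}\le\gamma\theta/8$. By (1), the $(1+\gamma)$-th powers of all these sizes sum to at most $(1-\gamma\theta/8)m^{1+\gamma}$, whatever the random choices are.

The remaining work has expected cost at most $\Psi m$, with $\Psi$ of size $\Phi$. Induction bounds the total by $8\Psi m^{1+\gamma}/(\gamma\theta)$. ∎

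## 7. Negative Lengths

**Theorem 7.** *Let $\mu>0$, and let $\ell$ be plain lengths that are at least $-2\mu$ on every arc. At expected cost $\Phi n$ we can find either a cycle of negative length, or a function $\varphi$ such that $\ell(u,v)+\varphi(u)-\varphi(v)\ge-\mu$ on every arc.*

*Proof.* Put $\ell'=\ell+\mu$ and $\ell^+=\max\{\ell',0\}$. Assume first that $\ell$ has no negative cycle.

A recursive call receives $(Y,t)$ with this promise: every path in $G[Y]$ of nonpositive $\ell'$-length has at most $t$ arcs. Such a path has $\ell^+$-length at most $t\mu$. The call returns a function $\varphi$ with $\ell'(u,v)+\varphi(u)-\varphi(v)\ge0$ on $G[Y]$. We start with all the nodes and $t=n$. If $t<1$ or $|Y|\le1$, we return $\varphi=0$.

Otherwise apply Theorems 5 and 4 to $G[Y]$, with the lengths $\ell^+$ and $\Delta=t\mu/(8\kappa)$. For a split, recurse on $(P,t)$ and $(Q,t)$, and form the list $(P,Q)$.

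For a cluster $C$ with center $c$, use Theorem 6 to find the set $C^+$ of nodes whose $\ell^+$-distances to and from $c$ are at most $(\kappa+1)\Delta$. Any two of these nodes are at distance at most $t\mu/2$. A path in $G[C^+]$ with $q$ arcs and nonpositive $\ell'$-length has $\ell$-length at most $-q\mu$. It can be closed by a walk of $\ell$-length at most $t\mu/2$, so $q\le t/2$. Recurse on $(C^+,t/2)$ and $(Y-C,t)$, and form the list $(Y-C,\,C^+,\,Y-C)$.

In both cases a path of $\ell^+$-length at most $\Delta$ consists of segments in the members of the list, in order. In the second case this holds because the part between its first and last nodes in $C$ lies in $C^+$.

Let $\varphi(v)$ be the least $\ell'$-length of a path in $G[Y]$ ending at $v$, the one-node path included. This function has the required property. A path attaining $\varphi(v)$ can be cut into at most $8\kappa$ segments of $\ell^+$-length at most $\Delta$, joined by single arcs. We can therefore compute $\varphi$ by starting with zero labels and visiting the members of the list $8\kappa$ times over. A visit is made as in Section 6, for the lengths $\ell'$. Theorem 6 applies inside each member, because its recursively computed function makes the lengths there nonnegative.

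Let $j\le L$ be the number of halvings that bring $t$ below 1, and let $m=|Y|$. The work outside the recursive calls has expected cost at most $\Psi m$, with $\Psi$ of size $\Phi$. By induction on $j$ and $m$, the total is at most
$$(j+1)\,\frac{4\Psi}{\gamma\theta}\,m^{1+\gamma}.$$
For a split this follows from (1). For a cluster it follows from $|Y-C|\le8\theta m$ and $8\theta(L+1)\le1/2$.

Now drop the assumption on cycles. Check every returned function by a scan, and stop at the first failure. Until then Theorems 4 to 6 are used only with nonnegative lengths, so the cost bound stands.

If a check fails, let $G'$ consist of all the arcs returned by searches so far. Every search made has the same answer in $G'$ as in $G$. With the same random choices, the procedure therefore fails on $G'$ too. It never fails on a graph without negative cycles, so $G'$ has one. As $G'$ is known, we find this cycle at no cost. ∎

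## 8. Augmentation along W-paths

We now return to matroids. The next theorem will be applied to the samples.

**Theorem 8.** *Let the weights be real, and let $F\subseteq E$ contain an intersection of size $k\ge1$. With an expected number of $\Phi k|F|$ queries we can find a $k$-maximal intersection $I$ of the restrictions to $F$. We also obtain a splitting $(a,b)$ on $F$ such that $I$ maximizes $a$ among the red independent $k$-subsets of $F$, and $b$ among the blue ones.*

*Proof.* Start with $I=\emptyset$ and any splitting, and maintain the stated property for the current size of $I$. Then $I$ is $|I|$-maximal, and all arcs have nonnegative length.

Let $m_R$ be the maximum of $a$ on the sources, and $m_B$ the maximum of $b$ on the sinks. Give each source $x$ the label $m_R-a(x)$, and all other nodes $\infty$. Compute the distances $d$ by Theorems 1 and 6. Let $D$ be the minimum of $d(x)+m_B-b(x)$ over the sinks.

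For a W-path $P$, its initial label, its length and this final term sum to $m_R+m_B$ minus its weight. So we obtain a weightiest W-path $P$ with the fewest arcs, and by (B) the set $I'=I\triangle P$ is an intersection.

Put $\varphi=\min\{d,D\}$, $a'=a+\varphi$ and $b'=b-\varphi$. All arcs remain nonnegative, and those of $P$ get length zero. On the sources $a'\le m_R$, with equality at the first node of $P$, while $a'\ge m_R$ on $I$. On the sinks $b'\le m_B-D$, with equality at the last node of $P$, while $b'\ge m_B-D$ on $I$. By the exchange criterion $I$ is still maximal for $a'$ and for $b'$. Moreover
$$a'(I')=a'(I)+m_R,\qquad b'(I')=b'(I)+m_B-D.$$

A red independent set $J$ of size $|I|+1$ contains a source $x$. Hence $a'(J)=a'(J-x)+a'(x)\le a'(I')$. The same argument applies in blue, so the property holds for $I'$. ∎

## 9. Violators and Penalized Cycles

In this section both matroids have rank $k$ and there is a common base. Fix a weightiest common base $I^*$. The *gap* of a common base $I$ is $w(I^*)-w(I)$.

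Suppose that Theorem 8, applied to a set $F$, has returned $I$ and $(a_F,b_F)$. Call $x\notin I$ a *violator* if
$$\min_{y\in C_R(x,I)-x}a_F(y)+\min_{y\in C_B(x,I)-x}b_F(y)<w(x).$$
The set $V$ of violators can be found with $O(nL)$ queries, by Theorem 1. It is disjoint from $F$.

The splitting extends to every non-violator so that all arcs at that element are nonnegative. Hence **$I$ is weightiest among the common bases that avoid $V$.**

**Theorem 9.** *Let $\nu$ be a positive function on $E$, and let $T$ be a positive integer. Suppose that $F$ contains a common base and $4kLT$ independent samples drawn with probabilities proportional to $\nu$. Then $\nu(V)\le\nu(E)/T$ with probability at least $1/2$.*

*Proof.* For fixed $I$, the set $V$ is determined by the signs of
$$a_F(y)+w(y')-a_F(y')-w(x)\qquad(y,y'\in I,\ x\in E).$$
These are at most $k^2n$ affine functions of $k$ variables, so they have at most $(2k^2n+1)^k$ sign patterns. There are at most $n^k$ choices of $I$. Thus $V$ belongs to a family of at most $2^{4kL}$ sets, fixed before the sampling.

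A fixed set with more than a fraction $1/T$ of $\nu(E)$ is missed by all the samples with probability at most $e^{-4kL}$. Since $V$ is missed, the union bound finishes the proof. ∎

The *slack* of a splitting $(a,b)$ on all of $E$, relative to $I$, is
$$\max_{J\text{ red base}}a(J)+\max_{J\text{ blue base}}b(J)-w(I).$$
It is at least the gap, and it does not grow when $I$ is replaced by a weightier common base. If the slack is at most $\Gamma$, every arc has length at least $-\Gamma$. Conversely, if every arc has length at least $-\delta$, then by (A) the slack is at most $2k\delta$.

The next theorem strengthens the criterion (C). It measures what a cycle gains against the number of violators in $I^*$.

**Theorem 10.** *Let $I$ and $V$ be as above, and put $j=|V\cap I^*|$. Suppose that a splitting of slack at most $\Gamma$ is given, and let $\Gamma/(4k+4)\le\lambda\le\Gamma$. With an expected number of $\Phi n$ queries we obtain one of the following:*

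1. *a set $Q$ of at most $2k$ elements such that $I\cup Q$ contains a common base of weight greater than $w(I)+\lambda$;*
2. *a splitting of slack at most $(k+1)\lambda$. In this case the gap of $I$ is at most $(j+1)\lambda$.*

*Proof.* Lower $w$ and $a$ by $\lambda$ on $V$, and call the new weights $w_\lambda$. Since $V\cap I=\emptyset$, no arc gets shorter. Apply Theorem 7 repeatedly, changing the splitting each time, until a negative cycle appears or all lengths are at least $-\lambda/(2k)$. This takes $O(L)$ applications.

Suppose that a negative cycle appears, with node set $Q$. It alternates between $I$ and $E-I$, so $|Q|\le2k$. By (C), applied to the restrictions to $I\cup Q$, this set contains a common base $I'$ with $w_\lambda(I')>w(I)$. As $I$ is weightiest among the common bases that avoid $V$, the base $I'$ meets $V$. Therefore $w(I')\ge w_\lambda(I')+\lambda>w(I)+\lambda$.

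Otherwise we have a splitting of $w_\lambda$ with slack at most $\lambda$. Then
$$w(I^*)-j\lambda=w_\lambda(I^*)\le w(I)+\lambda.$$
Adding $\lambda$ back to its red part on $V$ gives a splitting of $w$, and raises the slack by at most $k\lambda$. ∎

## 10. Maximum Weight Intersection Algorithm

**Theorem 11.** *Let two matroids on $n$ elements be given by independence oracles, and let $r\ge1$ be the size of a largest intersection. Let the weights be integers of absolute value at most $W\ge1$. There is an always correct randomized algorithm that finds a maximum weight intersection with an expected number of at most*
$$2^{O(\sqrt{\log n\,\log\log n})}\cdot\min\left\{n\sqrt{r\log2W}+r^3\log2W,\ \ nr\right\}$$
*queries. Within the same bound it finds a $k$-maximal intersection for any one prescribed $k$, or reports that there is none. For $r\le n^{1/3}$ the bound is at most $n^{1+o(1)}\sqrt{r\log2W}$.*

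*Proof.* A greedy maximal intersection has between $r/2$ and $r$ elements. For the maximum weight problem let $k$ be twice its size. If a prescribed $k$ is larger than that number, there is no solution. So we may assume $1\le k\le2r$.

Add $k$ new elements that are free in both matroids, and truncate both matroids to rank $k$. Give the new elements weight 0 for the maximum weight problem, and weight $-(2kW+1)$ for the $k$-maximal problem. A weightiest common base then solves the original problem. In the second case it contains a new element only if no intersection of size $k$ exists. We keep the letter $n$ for the size of the ground set, which has at most tripled.

Put
$$\Gamma_0=2k(2kW+1),\qquad \Lambda=\lceil\log\Gamma_0\rceil+1,\qquad T=\lfloor2\sqrt{kL\Lambda}\rfloor+1.$$
Theorem 8 with $F=E$ solves the problem with $\Phi nk$ queries. We use it whenever it has the smaller bound, and in particular when $\Lambda>k$. So assume $\Lambda\le k$.

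Let $I$ be the base of new elements, and put $Q=\emptyset$, $\nu=1$ and $\Gamma=\Gamma_0$. We maintain a splitting on $E$ with slack at most $\Gamma$, initially $(w,0)$. A *round* consists of two steps.

**Step 1.** Let $F$ consist of $I\cup Q$ and $4kLT$ samples drawn according to $\nu$. Apply Theorem 8 to $F$, replace $I$ by the result, and find the violators $V$. Repeat this step until $\nu(V)\le\nu(E)/T$.

**Step 2.** Apply Theorem 10 with $\lambda=\Gamma,\Gamma/2,\Gamma/4,\dots$, each time to the maintained splitting. Stop after the first value that is at most $\Gamma/(2k+2)$, or earlier if outcome 1 occurs.

- If outcome 1 occurs, keep its set $Q$, double $\nu$ on $V$, and begin a new round.
- Otherwise adopt the last splitting obtained and halve $\Gamma$. If now $\Gamma<1$, return $I$. If not, repeat Step 2.

The weight of $I$ never decreases, and the adopted splitting has slack at most half the old $\Gamma$. So the slack stays at most $\Gamma$. When the algorithm stops, the gap is an integer below 1, and $I$ is optimal.

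We claim that fewer than $T$ rounds end with outcome 1. Suppose that the first $T$ rounds all do. Let $g_t$ be the gap after Step 1 of round $t$, and let $j_t=|V\cap I^*|$ in that round. Outcome 1 shows that $g_t\ge1$, and hence $j_t\ge1$.

Outcome 1 cannot occur for $\lambda=\Gamma$, since $g_t\le\Gamma$. When it occurs for $\lambda$, the value $2\lambda$ has therefore given outcome 2, and
$$g_t\le2\lambda(j_t+1)\le4\lambda j_t.$$
The next round works with a set containing $I\cup Q$, and gains more than $\lambda$. Thus
$$g_{t+1}\le\Bigl(1-\frac1{4j_t}\Bigr)g_t.$$
As $g_1\le\Gamma_0$ and $g_T\ge1$, it follows that
$$\sum_{t=1}^T\frac1{j_t}\le4\ln\Gamma_0+1\le4\Lambda.\tag{3}$$

On the other hand, after these rounds $\nu(E)\le n(1+1/T)^T\le2^L$. Each of the $k$ elements of $I^*$ has therefore been doubled at most $L$ times, so
$$\sum_{t=1}^Tj_t\le kL.\tag{4}$$
By the Cauchy–Schwarz inequality, (3) and (4) give $T^2\le4kL\Lambda$. This contradicts the choice of $T$, and the claim is proved.

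It remains to count the queries. There are at most $T$ rounds. By Theorem 9, Step 1 takes at most two attempts in expectation in each round. An attempt has $|F|=O(kLT)$ and uses $\Phi(k^2T+n)$ queries in expectation. Step 2 is executed at most $T+\Lambda$ times, since each execution ends a round or halves $\Gamma$. An execution uses $\Phi n$ queries in expectation. Since $\Lambda\le k$, the total is
$$\Phi\bigl(n(T+\Lambda)+k^2T^2\bigr)\le\Phi\bigl(n\sqrt{k\Lambda}+k^3\Lambda\bigr).$$
Now use $k\le2r$ and $\Lambda=O(L\log2W)$.

Finally let $r\le n^{1/3}$. If $\log2W\le r$, then $r^3\log2W\le n\sqrt{r\log2W}$. If $\log2W>r$, then $nr\le n\sqrt{r\log2W}$. This proves the last statement. ∎

The computation between queries consists of sorting, sampling, arithmetic on labels, and finding negative cycles in known graphs. Its expected number of operations is polynomial in $n$ and $\log2W$.
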